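# Forgetting Corrects the Sampling Bias of Stochastic AUPRC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic methods for maximizing the area under the precision-recall curve (AUPRC) are analyzed under uniform sampling of the $m$ positive examples. We ask what they compute when the positives arrive in an unknown, non-uniform or adaptively chosen order. The randomized coordinate update of MOAP (Wang et al., 2022), which later methods abandoned, turns out to correct the sampling bias by itself. With its projection removed and its parameters retuned, it reaches an $\epsilon$-stationary point of the *unweighted* objective under every order whose expected waiting times are at most $\tau$. This happens if and only if the gradient of the outer function is homogeneous of degree $-1$, as it is for ratios and logarithms.

The proof rests on an approximate conservation law. Making this law exact gives a single-loop method that needs $O(m/\epsilon^2+1/\epsilon^4)$ iterations under uniform sampling, against $O(m/\epsilon^4)$ for earlier single-loop methods under the same assumptions. Under mean-square smoothness, a restarted version needs $\widetilde O(\tau/\epsilon^2+\tau/(m\epsilon^3))$ iterations for any order. This improves on the best known $O(m/\epsilon^3)$ for uniform sampling, and it is optimal over orders, up to a logarithm, among zero-respecting algorithms.

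## 1 INTRODUCTION

AUPRC is a standard measure of performance on imbalanced data. It is usually optimized through a smooth surrogate of average precision (AP). Consider $n$ examples, of which the first $m$ are positive, and let $\ell(\mathbf w;\mathbf x_j,\mathbf x_i)\ge0$ be a smooth substitute for the indicator that $\mathbf x_j$ outranks $\mathbf x_i$. The problem is to minimize

$$
F(\mathbf w)=\frac1m\sum_{i=1}^m f(g_i(\mathbf w)),\tag{1}
$$

where $f(u)=-u_1/u_2$ and $g_i(\mathbf w)=\sum_{j=1}^n\ell(\mathbf w;\mathbf x_j,\mathbf x_i)\,(\mathbb I(j\le m),\,1)^\top$.

Provable methods for (1), starting with SOAP (Qi et al., 2021), keep a table $U$ with one row per positive example. In round $t$ they draw a positive $i_t$ uniformly and observe an estimate $\tilde g_t$ of $g_{i_t}(\mathbf w_t)$. Wang et al. (2022) added momentum and studied two table updates. MOAP-V1 moves row $i_t$ towards $\tilde g_t$ and leaves the other rows alone. MOAP-V2 lets every row forget:

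$$
U_{t+1,i}=(1-\beta_0)U_{t,i}+\beta_0\,m\,\mathbb I(i=i_t)\,\tilde g_t.\tag{2}
$$

Update (2) was introduced to get around a difficulty in the analysis of MOAP-V1. Wang and Yang (2022) later obtained the same rate without it and listed its drawbacks.

The factor $m$ in (2) is an inverse sampling probability, so this update seems especially tied to uniform sampling. Yet data loaders cycle through the positives, and hard-example mining selects them using the current model. This leads to our question: *what does MOAP-V2 compute when its inverse probability is wrong?*

A heuristic calculation suggests the answer. Freeze $\mathbf w$ and select $i$ with probability $q_i$. The table of MOAP-V1 is then correct, and its mean direction is the gradient of the wrong objective $\sum_iq_if(g_i)$. The table of MOAP-V2 is incorrect, since row $i$ settles near $mq_ig_i$. Its mean direction is

$$
\sum_i q_i\nabla g_i^\top\nabla f(mq_ig_i)=\nabla\Big[\frac1m\sum_i f(mq_ig_i)\Big].
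$$

The bias has moved inside $f$, where a ratio cancels it. We prove that this cancellation persists even when there is no distribution $q$ and the order reacts to the algorithm. Our contributions are as follows.

- We show that MOAP-V2 without its projection finds stationary points of (1) under arbitrary adaptive selection. The factor $m$ in its complexity becomes, up to a logarithm, the average waiting time of a positive example.
- We determine exactly which outer functions have this property, and show that MOAP-V1 has it for no nonconstant one.
- We propose LOAP, which tracks the outer gradient by a linear recursion and makes the cancellation exact. It improves the known rates even under uniform sampling.
- We determine the complexity under arbitrary selection up to one logarithmic factor, within the class of zero-respecting algorithms.

**Table 1.** Rounds needed for an $\epsilon$-stationary point, with one positive and a constant inner batch per round. Here $\bar\tau$ and $\tau$ are the average and largest waiting times of Assumption 2, and $\Lambda=1+\log(\bar\tau/m)$. A dagger marks the use of Assumption 3, and a star marks an omitted factor $\log(m/\epsilon)$.

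| Method | Uniform sampling | Arbitrary selection |
|---|---|---|
| SOAP (Qi et al., 2021) | $m\epsilon^{-5}$ | – |
| MOAP (Wang et al., 2022), SOX (Wang and Yang, 2022) | $m\epsilon^{-4}$ | – |
| MSVR-v1† (Jiang et al., 2022, 2026) | $m\epsilon^{-3}+\epsilon^{-4}$ | – |
| MSVR-v2† (Jiang et al., 2022, 2026) | $m\epsilon^{-3}$ | – |
| MOAP-V2 (Theorem 1) | $m\epsilon^{-4}$ | $\Lambda\bar\tau\epsilon^{-4}$ |
| LOAP (Theorem 3) | $m\epsilon^{-2}+\epsilon^{-4}$ | $\bar\tau\epsilon^{-3}+\frac{\bar\tau}{m}\epsilon^{-4}$ |
| Restarted LOAP†\* (Theorem 4) | $m\epsilon^{-2}+\epsilon^{-3}$ | $\tau\epsilon^{-2}+\frac{\tau}{m}\epsilon^{-3}$ |
| Lower bound† (Theorem 5) | – | $\tau\epsilon^{-2}+\frac{\tau}{m}\epsilon^{-3}$ |

## 2 RELATED WORK

**AP and Coupled Compositional Optimization.** Problem (1) is an instance of finite-sum coupled compositional optimization (Wang and Yang, 2022). The best rates we know with constant batches are those of Jiang et al. (2022, 2026). The later paper removes the factor $m$ when $\nabla f$ is linear, which excludes ratios. All these analyses use uniform sampling. Multilevel Monte Carlo and extrapolation (Hu et al., 2021; He and Kasiviswanathan, 2023) can avoid the dependence on $m$, but they request many inner samples for the same $i$. This is not possible in our setting, where the inner batch is fixed and the algorithm does not choose $i_t$.

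**Unknown Participation.** The closest idea we know comes from federated learning. Wang and Ji (2024) and Xiang et al. (2024) weight each client by its observed waiting times. These are deliberate corrections for non-compositional objectives. When the denominator $\tilde g_{t,2}$ is identically one, LOAP reduces to the waiting-time weights of Xiang et al.

**Stochastic Approximation.** Linear recursions for an inverse appear in stochastic Neumann series (Agarwal et al., 2017) and in bilevel optimization (Dagréou et al., 2022). The absence of constant-step bias in linear recursions is also the basis of Bach and Moulines (2013). Our telescoping argument follows the Poisson-equation method (Benveniste et al., 1990). There the correcting function depends on the law of the samples, whereas here one function serves every order.

## 3 MAIN RESULTS

**Notation.** Fix $\kappa\in(0,1)$. Let $\mathcal C=\{u\in\mathbb R^2:0\le u_1\le u_2,\ u_2>0\}$ and $\mathcal K=\{u\in\mathcal C:\kappa\le u_2\le1\}$. Throughout, $\epsilon\in(0,1/2]$ and

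$$
\mathcal E_T=\frac1T\sum_{t=1}^T\mathrm E\|\nabla F(\mathbf w_t)\|^2 .
$$

**Preliminaries.** We study (1) for general $f$ and $g_i$. In round $t$, a *selector* chooses $i_t$, possibly using the whole history $\mathcal F_t$ before that round. A fresh sample $\xi_t$ is then drawn. The algorithm receives $\tilde g_t=g_{i_t}(\mathbf w_t;\xi_t)$ and a Jacobian estimate $\tilde J_t=J_{i_t}(\mathbf w_t;\xi_t)$. The two estimates need not be independent.

**Assumption 1.** The function $f$ is $C^3$ on a neighborhood of $\mathcal C$, and each $\nabla g_i$ is $L$-Lipschitz. The estimates are unbiased for $g_i(\mathbf w)$ and $\nabla g_i(\mathbf w)$. They satisfy $g_i(\mathbf w;\xi)\in\mathcal K$ and $\mathrm E\|J_i(\mathbf w;\xi)\|^2\le G^2$.

**Assumption 2.** There are numbers $\tau_i\ge m$ such that, for all $i$ and $t$,

$$
\mathrm E\big[\min\{k\ge1:i_{t+k-1}=i\}\,\big|\,\mathcal F_t\big]\le\tau_i .
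$$

We write $\bar\tau=\frac1m\sum_i\tau_i$ and $\tau=\max_i\tau_i$.

**Remark 1.** Wang et al. (2022) assume that $\ell$ is Lipschitz and smooth, with $\ell\le M$ and $\ell(\mathbf w;\mathbf x_i,\mathbf x_i)\ge C$. This gives Assumption 1 with $\kappa=C/(nM)$: divide $g_i$ by $nM$, which leaves $F$ unchanged, and always include the term $j=i$ in the estimate. For the logistic surrogate with bounded scores, $\ell$ is bounded away from zero, and then $\kappa$ does not depend on $m$ or $n$.

**Remark 2.** We may take $\tau_i=m$ for uniform or cyclic selection, $\tau_i=2m$ for reshuffling, and $\tau_i=\max\{m,1/q_i\}$ for i.i.d. selection from $q$. Any mining rule that is overridden by a uniform draw with probability $1/2$ has $\tau_i=2m$. Requiring $\tau_i\ge m$ costs only a constant factor, because the $m$ waiting times are distinct positive integers.

Under Assumption 1, $F$ is bounded, $C_F$-Lipschitz and $L_F$-smooth. The letter $c\le1$ denotes any sufficiently small positive constant. Hidden constants depend on $f,\kappa,G,L,c$ and the range of the step-size scaling, but not otherwise on $m$, the selector or $\epsilon$. The earlier bounds in Table 1 also depend on $\kappa$, through the smoothness of $f$.

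### 3.1 Stochastic Momentum Methods under Arbitrary Selection: MOAP

> **Algorithm 1** (MOAP-V2 without projection)
>
> Initialize $\mathbf w_1$, $U_{1,i}\in\mathcal K$ and $\mathbf m_1=0$. For $t=1,\dots,T$:
> 1. Receive $i_t,\tilde g_t,\tilde J_t$ and compute $U_{t+1}$ by (2).
> 2. Set $\tilde\nabla_t=\tilde J_t^\top\nabla f(U_{t+1,i_t})$.
> 3. Set $\mathbf m_{t+1}=(1-\beta_1)\mathbf m_t+\beta_1\tilde\nabla_t$.
> 4. Set $\mathbf w_{t+1}=\mathbf w_t-\eta D_t\mathbf m_{t+1}$.

Here $D_t$ is any adapted diagonal matrix with entries in a fixed interval $[c_l,c_u]\subset(0,\infty)$. The choice $D_t=I$ is MOAP-V2, and the AdaBound-style variant of Wang et al. (2022) is also covered. We drop their projection of the rows onto a box, since the scale of a row now records how often it is selected. The relevant property of $f$ is

$$
\nabla f(\lambda u)=\lambda^{-1}\nabla f(u)\qquad\text{for all }u\in\mathcal C,\ \lambda>0.\tag{H}
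$$

It holds for $f(u)=\phi(u_1/u_2)+b\log u_2$. This includes AP and the logarithm used in contrastive and listwise losses.

**Theorem 1.** *Let Assumptions 1 and 2 and (H) hold. Run Algorithm 1 with $\beta_0=\epsilon/\bar\tau$, $\beta_1=\epsilon^2/(\Lambda\bar\tau)$ and $\eta=c\beta_1$. Then $\mathcal E_T=O(\epsilon^2)$ for all $T\ge\Lambda\bar\tau/\epsilon^4$.*

**Remark 3.** The algorithm needs only an upper bound on $\bar\tau$. Cyclic selection, reshuffling and mining as in Remark 2 all retain the rate $O(m/\epsilon^4)$. Unlike the original tuning $\beta_0=\beta_1$, ours makes the momentum slower than the table.

The usual analysis bounds $\|U_{t,i}-g_i(\mathbf w_t)\|$. Here this error need not be small, and the table need not settle anywhere. We instead construct a function $\Xi_t(\mathbf w)$ of the table that satisfies the conservation law

$$
\tilde\nabla_t=\nabla F(\mathbf w_t)+\Xi_{t+1}(\mathbf w_t)-\Xi_t(\mathbf w_t)+\zeta_t+\rho_t,\tag{3}
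$$

whichever $i_t$ is selected. The term $\zeta_t$ is a martingale difference and $\rho_t$ is small on average. Any excess weight given to an example is stored in $\Xi_t$ and returned later, and the momentum averages this exchange away. The next result shows that both (H) and the update (2) matter.

**Theorem 2.** *Let $f$ be as in Assumption 1 and nonconstant on $\mathcal K$. Use $D_t=I$ and the parameters of Theorem 1.*

*(a) If (H) fails, there is a one-dimensional instance with exact estimates and a periodic selector on which Algorithm 1 has $\liminf_{\epsilon\to0}\mathcal E_T>0$.*

*(b) Replace (2) by the MOAP-V1 update, which sets $U_{t+1,i_t}=(1-\beta_0)U_{t,i_t}+\beta_0\tilde g_t$ and keeps the other rows. Then such an instance exists whether or not (H) holds.*

### 3.2 Linear Tracking for AP Maximization: LOAP

The remainder $\rho_t$ arises because $\nabla f$ is nonlinear in the table, and it forces $\beta_0$ to be small. We now remove it for

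$$
f(u)=b_1\frac{u_1}{u_2}+b_2\log u_2,\tag{4}
$$

where AP corresponds to $b=(-1,0)^\top$. The gradient of (4) solves a system whose matrix is *linear* in $u$:

$$
A(u)\nabla f(u)=b,\qquad A(u)=\begin{pmatrix}u_2&0\\u_1&u_2\end{pmatrix}.
$$

Algorithm 2 applies the randomized coordinate estimate $m\,\mathbb I(i=i_t)\tilde g_t$ to this system, with step size $1/m$.

> **Algorithm 2** (LOAP)
>
> Initialize $\mathbf w_1$, $V_{1,i}=0\in\mathbb R^2$ and $\mathbf m_1=0$. For $t=1,\dots,T$:
> 1. Receive $i_t,\tilde g_t,\tilde J_t$ and set $\tilde\nabla_t=\tilde J_t^\top V_{t,i_t}$.
> 2. Set $V_{t+1,i}=V_{t,i}+b/m-\mathbb I(i=i_t)A(\tilde g_t)V_{t,i}$ for all $i$.
> 3. Set $\mathbf m_{t+1}=(1-\beta_1)\mathbf m_t+\beta_1\tilde\nabla_t$.
> 4. Set $\mathbf w_{t+1}=\mathbf w_t-\eta\,\Pi[\mathbf m_{t+1}]$, where $\Pi$ projects onto the ball of radius $C_F$.

The table has no tuning parameter. If each row stores the time of its last selection, Step 2 takes constant time.

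**Theorem 3.** *Let Assumptions 1 and 2 and (4) hold, and run Algorithm 2 with $\eta=c\beta_1$. Then $\mathcal E_T=O(\epsilon^2)$ for $T=\lceil1/(\beta_1\epsilon^2)\rceil$ in each of the following cases.*

*(a) The selector is arbitrary and $\beta_1=\min\{\epsilon,m\epsilon^2\}/\bar\tau$. This gives*

$$
T=O\Big(\frac{\bar\tau}{\epsilon^3}+\frac{\bar\tau}{m\epsilon^4}\Big).
$$

*(b) Each $i_t$ is drawn independently of the past from a fixed unknown distribution, and $\beta_1=\min\{\kappa/(4\tau),m\epsilon^2/\bar\tau\}$. This gives*

$$
T=O\Big(\frac{\tau}{\epsilon^2}+\frac{\bar\tau}{m\epsilon^4}\Big).
$$

**Remark 4.** Under uniform sampling, part (b) improves on MOAP and SOX by the factor $\min\{m,\epsilon^{-2}\}$. In particular, AP maximization has the $O(\epsilon^{-4})$ complexity of ordinary SGD whenever $m\le\epsilon^{-2}$. MSVR-v1 needs $m\le\epsilon^{-1}$ and Assumption 3 for the same conclusion.

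### 3.3 Near-Optimal Rates: Restarted LOAP

The rates improve further if the model may be held fixed for several rounds. A *sweep* at $\mathbf w$ lasts until every positive has been selected $K=\lceil(2/\kappa)\log(1/\epsilon)\rceil$ times. It uses the first $K$ samples $\xi_{i,1},\dots,\xi_{i,K}$ of each $i$ and adds $b/m$ to the table only once. Starting from $V_i^0=b/m$, it computes

$$
V_i^k=\big(I-A(g_i(\mathbf w;\xi_{i,k}))\big)V_i^{k-1},\qquad
\mathcal G(\mathbf w)=\sum_{i=1}^m\sum_{k=1}^KJ_i(\mathbf w;\xi_{i,k})^\top V_i^{k-1}.
$$

This takes $O(m+d)$ memory, where $d$ is the dimension of $\mathbf w$. Variance reduction needs the usual additional assumption.

**Assumption 3.** A sample may be evaluated at two points in its round. Both $g_i(\cdot\,;\xi)$ and $J_i(\cdot\,;\xi)$ are $L$-Lipschitz in mean square.

Restarted LOAP takes $\lceil1/(\beta\epsilon^2)\rceil$ steps $\mathbf w_{s+1}=\mathbf w_s-c\beta\mathbf d_s$ and returns a uniformly random one of the points at which it stepped.

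- Without Assumption 3, take $\beta=1$ and let $\mathbf d_s$ average $\lceil1/(m\epsilon^2)\rceil$ sweeps at $\mathbf w_s$.
- With Assumption 3, take $\beta=\min\{1,m\epsilon\}$ and $a=\min\{1,m\epsilon^2\}$. Let $\mathbf d_1$ average $\lceil1/(m\epsilon)\rceil$ sweeps. Then use one two-point sweep per step in the update of Cutkosky and Orabona (2019): $\mathbf d_{s+1}=\mathcal G(\mathbf w_{s+1})+(1-a)(\mathbf d_s-\mathcal G(\mathbf w_s))$.

**Theorem 4.** *Let Assumptions 1 and 2 and (4) hold. Set $\nu=3$ under Assumption 3 and $\nu=4$ otherwise. For any selector, restarted LOAP returns $\mathbf w$ with $\mathrm E\|\nabla F(\mathbf w)\|^2=O(\epsilon^2)$ when given a budget of*

$$
O\Big(\Big(\frac{\tau}{\epsilon^2}+\frac{\tau}{m\epsilon^\nu}\Big)\log\frac m\epsilon\Big)
$$

*rounds. If the budget runs out, it returns $\mathbf w_1$.*

An algorithm is *zero-respecting* if its queries and output are supported on coordinates in which some earlier Jacobian estimate was nonzero. This includes every method in Table 1 when started at the origin.

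**Theorem 5.** *Let $f(u)=-u_1/u_2$, let $\tau\ge m\ge2$ be integers, and let $G,L$ be sufficiently large universal constants. For small $\epsilon$, every zero-respecting algorithm needs $\Omega(\tau\epsilon^{-2}+\tau\epsilon^{-\nu}/m)$ rounds to ensure $\mathrm E\|\nabla F(\mathbf w)\|^2\le\epsilon^2$ on all instances and selectors allowed in Theorem 4.*

**Remark 5.** Theorem 5 adapts known constructions (Arjevani and Shamir, 2015; Carmon et al., 2020; Arjevani et al., 2023), and resembles the bounds of Tyurin and Richtárik (2023) for heterogeneous workers. We include it to show that Theorem 4 is nearly tight. It concerns general inner functions and a worst-case selector.

## 4 CONCLUSION AND FUTURE WORK

Letting every row of the table forget makes stochastic AP maximization insensitive to how the positives are selected, and homogeneity of $\nabla f$ is exactly the condition for this. A linear version of the update gives faster rates, including under uniform sampling.

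Our analysis treats one positive per round and still requires unbiased inner estimates. We have not tested the methods empirically. It remains open whether the term $m/\epsilon^2$ is necessary under uniform sampling, and whether a single-loop method can attain the rates of Theorem 4.

## Appendix A. NOTATIONS

We write $\lesssim$ for inequality up to a constant, $\mathrm E_t=\mathrm E[\cdot\mid\mathcal F_t,i_t]$, and $\delta_t=\|\mathbf w_{t+1}-\mathbf w_t\|$. For a sequence $(x_s)$, define

$$
\langle x_s\rangle_t=\sum_{s=1}^t\omega_sx_s,\qquad\omega_s=\beta_1(1-\beta_1)^{t-s}.
$$

Then $\mathbf m_{t+1}=\langle\tilde\nabla_s\rangle_t$ and $\omega_{s+1}-\omega_s=\beta_1\omega_{s+1}$. The inequalities of Jensen and Minkowski give

$$
\sum_{t\le T}\langle x_s\rangle_t^2\le\sum_{t\le T}x_t^2,\qquad\|\langle x_s\rangle_t\|_{L^2}\le\sup_s\|x_s\|_{L^2}.\tag{5}
$$

**Lemma 1.** *Among $k$ disjoint windows of $\lceil2\tau_i\rceil$ consecutive rounds, the number in which $i$ is selected stochastically dominates $\mathrm{Bin}(k,1/2)$.*

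*Proof.* By Markov's inequality, each window contains a selection of $i$ with probability at least $1/2$, conditionally on the history before it. ∎

The next lemma is the standard descent argument, also used by Wang et al. (2022).

**Lemma 2.** *Let $\mathbf w_{t+1}=\mathbf w_t-\eta D_t\mathbf d_t$ with $\eta=c\beta$ and $\beta\le1$. Suppose that, with a constant independent of $c$,*

$$
\sum_{t\le T}\mathrm E\|\mathbf d_t-\nabla F(\mathbf w_t)\|^2\lesssim\frac1\beta+T\epsilon^2+\frac1{\beta^2}\sum_{t\le T}\mathrm E\delta_t^2.\tag{6}
$$

*Then $\mathcal E_T\lesssim1/(\beta T)+\epsilon^2$.*

*Proof.* For $\eta L_F\le c_l/(2c_u^2)$, smoothness and the polarization identity for $D_t$ give

$$
F(\mathbf w_{t+1})\le F(\mathbf w_t)+\frac{\eta c_u}2\|\mathbf d_t-\nabla F(\mathbf w_t)\|^2-\frac{\eta c_l}2\|\nabla F(\mathbf w_t)\|^2-\frac{\eta c_l}4\|\mathbf d_t\|^2 .
$$

Sum over $t$, and use (6) and the boundedness of $F$. Since $\delta_t^2/\beta^2\le c^2c_u^2\|\mathbf d_t\|^2$, the last term of (6) is absorbed when $c$ is small. ∎

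**Lemma 3.** *Let $\eta=c\beta_1$, and let $\mathbf d_t=\mathbf m_{t+1}$ or $\mathbf d_t=\Pi[\mathbf m_{t+1}]$. Suppose (3) holds and:*

1. *$\Xi_t(\cdot)$ is bounded by $X_t$ and is $X_t$-Lipschitz, where $\|\beta_1X_t\|_{L^2}\lesssim\epsilon$. In the unprojected case, also $\beta_1X_t\lesssim1$ almost surely.*
2. *$\beta_1\sum_{t\le T}\mathrm E\|\zeta_t\|^2\lesssim T\epsilon^2$.*
3. *$\sum_{t\le T}\mathrm E\langle\|\rho_s\|\rangle_t^2\lesssim T\epsilon^2$.*

*Then $\mathcal E_T\lesssim1/(\beta_1T)+\epsilon^2$.*

*Proof.* Projection does not increase the distance to $\nabla F(\mathbf w_t)$, so it suffices to prove (6) with $\mathbf m_{t+1}$ in place of $\mathbf d_t$. Apply $\langle\cdot\rangle_t$ to (3). The gradient term satisfies

$$
\|\langle\nabla F(\mathbf w_s)\rangle_t-\nabla F(\mathbf w_t)\|\le C_F(1-\beta_1)^t+L_F\beta_1^{-1}\langle\delta_s\rangle_t .
$$

Summation by parts writes the term involving $\Xi$ as

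$$
\omega_t\Xi_{t+1}(\mathbf w_t)-\omega_1\Xi_1(\mathbf w_1)+\sum_{s<t}\big[\omega_s\Xi_{s+1}(\mathbf w_s)-\omega_{s+1}\Xi_{s+1}(\mathbf w_{s+1})\big].
$$

Its norm is at most $\beta_1(X_{t+1}+X_1+\langle X_s\rangle_t)+\langle X_{s+1}\delta_s\rangle_t$. The first part has $L^2$ norm $O(\epsilon)$. In the projected case so does the second, because $\delta_s\lesssim\beta_1$. In the unprojected case the second part is $O(\beta_1^{-1}\langle\delta_s\rangle_t)$.

Orthogonality of martingale differences gives $\sum_t\mathrm E\|\langle\zeta_s\rangle_t\|^2\le\beta_1\sum_t\mathrm E\|\zeta_t\|^2$. Square these bounds, sum them using (5), and apply Lemma 2. ∎

## Appendix B. PROOF OF THEOREM 1

Let $\theta=\beta_0m\le1$. The rows of $U_t$ stay in $\mathcal C$. We describe them by

$$
N_{t,i}=\frac{[U_{t,i}]_2}{\theta},\qquad r_{t,i}=\frac{[U_{t,i}]_1}{[U_{t,i}]_2}\in[0,1],\qquad\text{and set}\qquad Z_t=\frac1m\sum_i\frac1{1+N_{t,i}}\le1 .
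$$

Split round $t$ into a *decay* and a *visit*. The decay multiplies every $N$ by $1-\beta_0$ and fixes every $r$. Let $(N^-,r)$ describe row $i_t$ after the decay, and put $\alpha_t=1/(1+N^-)$. The visit changes this row to

$$
N^+=N^-+\tilde g_{t,2},\qquad r^+=r+\frac{\tilde g_{t,1}-r\tilde g_{t,2}}{N^+}.
$$

Since $\kappa\le\tilde g_{t,2}\le1$, we have $0\le1/N^+-\alpha_t\le\alpha_t^2/\kappa$. Therefore

$$
r^+-r=\alpha_t(\tilde g_{t,1}-r\tilde g_{t,2})+O(\alpha_t^2),\qquad\log\frac{1+N^+}{1+N^-}=\alpha_t\tilde g_{t,2}+O(\alpha_t^2).\tag{7}
$$

**Step 1: the conservation law.** Let $v(r)=\nabla f(r,1)$, which is $C^2$ on $[0,1]$. By (H), $\nabla f(u)=v(u_1/u_2)/u_2$. Hence

$$
\tilde\nabla_t=\frac{\tilde J_t^\top v(r^+)}{\theta N^+}=\frac1\theta\tilde J_t^\top\big(\alpha_tv(r)+O(\alpha_t^2)\big).\tag{8}
$$

Define

$$
\chi(r,\bar r)=\int_0^1\frac{v(\bar r+s(r-\bar r))-v(\bar r)}s\,ds .
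$$

Because $v'$ and $v''$ are bounded, so are $\chi$, $\partial_r\chi$, $\partial_r^2\chi$ and $\partial_{\bar r}\chi$ on $[0,1]^2$. Differentiating under the integral gives

$$
(r-\bar r)\,\partial_r\chi(r,\bar r)=v(r)-v(\bar r).\tag{9}
$$

With $\bar r_i=g_{i,1}(\mathbf w)/g_{i,2}(\mathbf w)$, set

$$
\Xi_t(\mathbf w)=\frac1\theta\sum_{i=1}^m\frac{\nabla g_i(\mathbf w)^\top}{g_{i,2}(\mathbf w)}\Big[v(\bar r_i)\log\big(\theta(1+N_{t,i})\big)-\chi(r_{t,i},\bar r_i)\Big].
$$

We follow this expression through round $t$ with $\mathbf w=\mathbf w_t$ fixed. The decay lowers $\log(1+N)$ by

$$
-\log\Big(1-\frac{\beta_0N}{1+N}\Big)=\beta_0-\frac{\beta_0}{1+N}+O(\beta_0^2).
$$

Since $v(\bar r_i)/g_{i,2}=\nabla f(g_i)$ and $\beta_0/\theta=1/m$, the decay changes $\Xi$ by $-\nabla F(\mathbf w_t)+O(\beta_0+Z_t)$.

Let $W_t$ be the change in $\Xi$ caused by the visit to $i=i_t$. By (7), $\|W_t\|\lesssim\alpha_t/\theta$. We have $\mathrm E_t[\tilde g_{t,1}-r\tilde g_{t,2}]=g_{i,2}(\bar r_i-r)$, so Taylor's formula, (7) and (9) give

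$$
\mathrm E_tW_t=\frac{\alpha_t}\theta\nabla g_i^\top\big[v(\bar r_i)+(r-\bar r_i)\partial_r\chi(r,\bar r_i)\big]+O\Big(\frac{\alpha_t^2}\theta\Big)=\frac{\alpha_t}\theta\nabla g_i^\top v(r)+O\Big(\frac{\alpha_t^2}\theta\Big).
$$

By (8), this equals $\mathrm E_t\tilde\nabla_t+O(\alpha_t^2/\theta)$. Thus (3) holds with $\zeta_t=(\tilde\nabla_t-W_t)-\mathrm E_t[\tilde\nabla_t-W_t]$ and

$$
\mathrm E_t\|\zeta_t\|^2\lesssim\frac{\alpha_t^2}{\theta^2},\qquad\|\rho_t\|\lesssim\beta_0+Z_t+\frac{\alpha_t^2}\theta.\tag{10}
$$

**Step 2: the rows are rarely small.** Let $n_0=\lfloor1/\beta_0\rfloor$, so that $(1-\beta_0)^{n_0}\ge1/4$. If $t\le n_0$, the initialization gives $N_{t,i}\ge\kappa/(4\theta)$, and $\theta\le\beta_0\tau_i$.

If $t>n_0$, the preceding $n_0$ rounds contain $k=\lfloor n_0/\lceil2\tau_i\rceil\rfloor$ disjoint windows, where $k+1\gtrsim1/(\beta_0\tau_i)$. Each selection of $i$ in these rounds contributes at least $\kappa/4$ to $N_{t,i}$. For $S\sim\mathrm{Bin}(k,1/2)$,

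$$
\mathrm E\frac1{(1+S)^2}\le\mathrm E\frac2{(S+1)(S+2)}\le\frac8{(k+1)^2}.
$$

With Lemma 1, we get $\|1/(1+N_{t,i})\|_{L^2}\lesssim\beta_0\tau_i$ in both cases. Averaging over $i$ yields

$$
\|Z_t\|_{L^2}\lesssim\beta_0\bar\tau=\epsilon.\tag{11}
$$

**Step 3: noise and remainder.** The selector may favor rows with large $\alpha_t$, so we bound $\alpha_t$ along each sample path. The decay multiplies $Z_t$ by at most $1+2\beta_0$. The visit then lowers it by

$$
\frac{\tilde g_{t,2}}{m(1+N^-)(1+N^+)}\ge\frac{\kappa\alpha_t^2}{2m}.
$$

Consequently,

$$
\frac{\kappa\alpha_t^2}{2\theta}\le2Z_t+\frac{Z_t-Z_{t+1}}{\beta_0}.\tag{12}
$$

Summing (12) and using (11) and $T\ge1/\beta_0$ gives $\sum_t\mathrm E\alpha_t^2/\theta\lesssim T\epsilon$. Since $\beta_1/\theta\le\epsilon$, condition 2 of Lemma 3 follows from (10).

Summation by parts gives $\langle Z_s-Z_{s+1}\rangle_t\le\beta_1(Z_1+\langle Z_s\rangle_t)$. As $\beta_1\le\beta_0$, (11) and (12) imply $\|\langle\alpha_s^2/\theta\rangle_t\|_{L^2}\lesssim\epsilon$. Together with (10), this proves condition 3.

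**Step 4: the size of $\Xi_t$.** In Lemma 3 we may take

$$
X_t\lesssim\frac1{\beta_0}\Big(1+\frac1m\sum_i\big|\log\big(\theta(1+N_{t,i})\big)\big|\Big).
$$

Update (2) preserves the inequality $\frac1m\sum_i\theta N_{t,i}\le1$. So the positive parts of the logarithms have average at most $2$. By Jensen's inequality, the negative parts have average at most

$$
\log\Big(1+\frac{Z_t}\theta\Big)=\log\Big(1+\frac{\bar\tau}m\cdot\frac{Z_t}\epsilon\Big)\le\log\frac{\bar\tau}m+\frac{Z_t}\epsilon .
$$

Since $\beta_1/\beta_0=\epsilon/\Lambda$, we obtain $\beta_1X_t\lesssim\epsilon+Z_t$. Both parts of condition 1 now follow, from (11) and from $Z_t\le1$. Lemma 3 completes the proof. ∎

## Appendix C. PROOF OF THEOREM 2

**Part (a).** Every ray of $\mathcal C$ meets $\mathcal K$. If (H) fails, continuity therefore gives an interior point $u$ of $\mathcal K$ and a rational $\lambda>0$ with

$$
a:=\lambda\nabla f(\lambda u)-\nabla f(u)\ne0 .
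$$

Choose also an interior point $u'$ with $a':=\nabla f(u')\ne0$.

Take $m>\lambda+3$ and positive rationals $\lambda_i$ with sum $m$, where $\lambda_1=\lambda$ and $\lambda_2=\lambda_3=1$. Let the selector have some period $P$, with $i$ occupying a fraction $\lambda_i/m$ of each period. For a small fixed $\sigma>0$, let

$$
g_1(w)=u+\sigma a\sin w,\qquad g_2(w)=u-\sigma a\sin w,\qquad g_3(w)=u'+\sigma a'\cos w,
$$

and $g_i=u$ for $i>3$. Put $\hat F=\frac1m\sum_if(\lambda_ig_i)$. Uniformly in $w$,

$$
mF'(w)=-\sigma\|a'\|^2\sin w+O(\sigma^2),\qquad m(\hat F'-F')(w)=\sigma\|a\|^2\cos w+O(\sigma^2).
$$

Thus $F'^2+\hat F'^2$ is bounded below by a positive constant. It suffices to show that $\frac1T\sum_t\hat F'(w_t)^2=O(\epsilon^2)$. From now on, constants may depend on the instance.

Unroll (2). In row $i$ of $U_{t+1}$, the initial value has weight $(1-\beta_0)^t$. By periodicity, the observations have total weight $\lambda_i(1-(1-\beta_0)^t)+O(\beta_0)$. For small $\epsilon$, all rows therefore stay in a fixed compact subset of $\mathcal C$, so $\delta_t=O(\eta)$. It follows that

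$$
U_{t+1,i}=\lambda_ig_i(w_t)+O\big((1-\beta_0)^t+\beta_0+\eta/\beta_0\big).
$$

Let $h_i=\nabla g_i^\top\nabla f(\lambda_ig_i)$. Then $\tilde\nabla_t=h_{i_t}(w_t)+\rho_t$ with $|\rho_t|\lesssim(1-\beta_0)^t+\epsilon$. The average of $h_{i_t}$ over a period is $\hat F'$. Hence $\Xi_t=\sum_{s<t}(h_{i_s}-\hat F')$ is periodic in $t$, and is uniformly bounded and Lipschitz.

So (3) holds for $\hat F$, with $\zeta_t=0$ and $\sum_t\rho_t^2\lesssim1/\beta_0+T\epsilon^2\lesssim T\epsilon^2$. Lemma 3, applied to $\hat F$, gives the claim.

**Part (b).** Use the same construction with $u=u'$, $a=a'$ and $\lambda=2$. Now set $\hat F=\frac1m\sum_i\lambda_if(g_i)$ and $h_i=\nabla g_i^\top\nabla f(g_i)$. The two derivative expansions are unchanged. The rows stay in $\mathcal K$, and each is updated at least once per period, so

$$
U_{t+1,i}=g_i(w_t)+O\big((1-\beta_0)^{t/P}+\eta/\beta_0\big).
$$

The rest of the argument is the same. ∎

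## Appendix D. PROOF OF THEOREM 3

**Bounds on the table.** Let $\mu=\kappa/2$ and $|x|_*=2|x_1|+|x_2|$. For $u\in\mathcal K$, the inequalities $0\le u_1\le u_2\le1$ give

$$
|(I-A(u))x|_*\le(2-u_2)|x_1|+(1-u_2)|x_2|\le(1-\mu)|x|_*.\tag{13}
$$

Hence $\|V_{t,i}\|\lesssim z_{t,i}/m$, where

$$
z_{1,i}=0,\qquad z_{t+1,i}=(1-\mu\,\mathbb I(i=i_t))z_{t,i}+1 .
$$

Unrolling gives $z_{t,i}=\sum_{k=0}^{t-2}(1-\mu)^{n_k}$, where $n_k$ counts the selections of $i$ in the $k$ rounds before round $t$. By Lemma 1,

$$
\mathrm E(1-\mu)^{2n_k}\le(1-\mu/2)^{\lfloor k/\lceil2\tau_i\rceil\rfloor}.
$$

With $\bar z_t=\frac1m\sum_iz_{t,i}$, Minkowski's inequality yields

$$
\|z_{t,i}\|_{L^2}\lesssim\tau_i,\qquad\|\bar z_t\|_{L^2}\lesssim\bar\tau.\tag{14}
$$

Moreover, $z_{t+1,i}^2\le z_{t,i}^2-\mu\,\mathbb I(i=i_t)z_{t,i}^2+2z_{t,i}+1$. Summing over $i$ and $t$ gives $\sum_t\mathrm Ez_{t,i_t}^2\lesssim Tm\bar\tau$. In both parts of the theorem $\beta_1\bar\tau/m\le\epsilon^2$, so

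$$
\beta_1\sum_{t\le T}\mathrm E\|V_{t,i_t}\|^2\lesssim T\epsilon^2.\tag{15}
$$

**Part (a).** The matrices $H_i(\mathbf w)=\nabla g_i(\mathbf w)^\top A(g_i(\mathbf w))^{-1}$ are bounded and Lipschitz, and $\nabla F=\frac1m\sum_iH_ib$. By Step 2 of Algorithm 2, identity (3) holds with

$$
\Xi_t(\mathbf w)=-\sum_iH_i(\mathbf w)V_{t,i},\qquad\zeta_t=\big(\tilde J_t^\top-H_{i_t}(\mathbf w_t)A(\tilde g_t)\big)V_{t,i_t},\qquad\rho_t=0 .
$$

Linearity of $A$ gives $\mathrm E_t\zeta_t=0$, and $\mathrm E_t\|\zeta_t\|^2\lesssim\|V_{t,i_t}\|^2$. We may take $X_t\lesssim\bar z_t$. Since $\beta_1\bar\tau\le\epsilon$, (14) and (15) verify the conditions of Lemma 3.

**Part (b).** Now $\beta_1X_t$ need not be small, so we use a different decomposition. Let $q$ be the law of $i_t$. Then $q_i\ge1/\tau_i$, $\beta_1\le\mu q_i/2$ and $\beta_1\tau\le1$. Define the following functions of $\mathbf w$:

$$
V_i^*=\frac{\nabla f(g_i)}{mq_i},\qquad B_i=I-q_iA(g_i),\qquad R_{i,k}=\beta_1q_i\nabla g_i^\top\sum_{j=0}^{k-1}(1-\beta_1)^{k-1-j}B_i^j .
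$$

For a state $S=(\mathbf m,V)$, let

$$
P_k(S;\mathbf w)=(1-\beta_1)^k(\mathbf m-\nabla F(\mathbf w))+\sum_iR_{i,k}(\mathbf w)\big(V_i-V_i^*(\mathbf w)\big).
$$

This is the expected error of the momentum after $k$ further rounds with the model frozen at $\mathbf w$. Indeed, with all functions evaluated at $\mathbf w_s$,

$$
\begin{aligned}
\mathrm E[V_{s+1,i}-V_i^*\mid\mathcal F_s]&=B_i(V_{s,i}-V_i^*),\\
\mathrm E[\mathbf m_{s+1}-\nabla F\mid\mathcal F_s]&=(1-\beta_1)(\mathbf m_s-\nabla F)+\beta_1\sum_iq_i\nabla g_i^\top(V_{s,i}-V_i^*).
\end{aligned}
$$

Writing $S_s=(\mathbf m_s,V_s)$, we obtain

$$
\mathrm E[P_k(S_{s+1};\mathbf w_s)\mid\mathcal F_s]=P_{k+1}(S_s;\mathbf w_s).\tag{16}
$$

By (13), $B_i$ contracts $|\cdot|_*$ by the factor $1-\mu q_i$. Thus the norm and the Lipschitz constant of $B_i^j$ are $O((1+jq_i)(1-\mu q_i)^j)$. We also have

$$
\frac{1-\mu q_i}{1-\beta_1}\le1-\frac{\mu q_i}2,\qquad q_i\sum_{j\ge0}(1+jq_i)\Big(1-\frac{\mu q_i}2\Big)^j\lesssim1 .
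$$

Hence the norm and the Lipschitz constant of $R_{i,k}$ are $O(\beta_1(1-\beta_1)^k)$. Those of $V_i^*$ are $O(\tau_i/m)$. Since $\beta_1\bar\tau\le1$, the Lipschitz constant of $P_k(S_s;\cdot)$ is

$$
O\big((1-\beta_1)^k(1+\beta_1\bar z_s)\big).\tag{17}
$$

The error $\mathbf m_{t+1}-\nabla F(\mathbf w_t)$ equals $P_0(S_{t+1};\mathbf w_t)$. We telescope it as $P_t(S_1;\mathbf w_1)+M_t+Q_t$, where

$$
\begin{aligned}
M_t&=\sum_{s=1}^t\big[P_{t-s}(S_{s+1};\mathbf w_s)-P_{t-s+1}(S_s;\mathbf w_s)\big],\\
Q_t&=\sum_{s=1}^{t-1}\big[P_{t-s}(S_{s+1};\mathbf w_{s+1})-P_{t-s}(S_{s+1};\mathbf w_s)\big].
\end{aligned}
$$

The initial term is $O((1-\beta_1)^t)$, so its squares sum to $O(1/\beta_1)$.

By (16), the summands of $M_t$ are martingale differences. Given $\mathcal F_s$, the random parts of $S_{s+1}$ are $\beta_1\tilde J_s^\top V_{s,i_s}$ in the momentum and $-A(\tilde g_s)V_{s,i_s}$ in row $i_s$. So the $s$-th summand has second moment $O(\omega_s^2\,\mathrm E\|V_{s,i_s}\|^2)$. Then (15) gives $\sum_t\mathrm E\|M_t\|^2\lesssim T\epsilon^2$.

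For $Q_t$, combine (17) with $\beta_1\mathrm E\bar z_s\lesssim1$ and $\delta_s\lesssim\beta_1$ to get

$$
\|Q_t\|\lesssim\beta_1^{-1}\langle\delta_s\rangle_t+\beta_1\big\langle|\bar z_{s+1}-\mathrm E\bar z_{s+1}|\big\rangle_t .
$$

Only one row is selected per round, so for $i\ne j$,

$$
\begin{aligned}
\operatorname{Cov}(z_{s+1,i},z_{s+1,j})&=(1-\mu q_i-\mu q_j)\,\mathrm E[z_{s,i}z_{s,j}]-(1-\mu q_i)(1-\mu q_j)\,\mathrm Ez_{s,i}\,\mathrm Ez_{s,j}\\
&\le(1-\mu q_i)(1-\mu q_j)\operatorname{Cov}(z_{s,i},z_{s,j}).
\end{aligned}
$$

By induction these covariances are nonpositive. With (14),

$$
\beta_1^2\operatorname{Var}\bar z_s\lesssim\frac{\beta_1^2}{m^2}\sum_i\tau_i^2\le\beta_1\tau\cdot\frac{\beta_1\bar\tau}m\le\epsilon^2 .
$$

By (5), $\sum_t\mathrm E\|Q_t\|^2\lesssim\beta_1^{-2}\sum_t\mathrm E\delta_t^2+T\epsilon^2$. This proves (6) for $\mathbf m_{t+1}$, and hence for its projection. Lemma 2 completes the proof. ∎

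## Appendix E. PROOF OF THEOREM 4

**One sweep.** Condition on the history before a sweep, which fixes its query points. We may generate the samples of each $i$ from a separate i.i.d. sequence, revealing one entry at each selection of $i$. The sweep ends almost surely, and its output depends only on the first $K$ entries of these sequences. Therefore $\mathcal G=\sum_i\mathcal G_i$ is a sum of $m$ independent terms, whatever the selector does.

By (13), $\|V_i^k\|\lesssim(1-\mu)^k/m$. Since $\xi_{i,k}$ is independent of $V_i^{k-1}$, we have $\|\mathcal G_i(\mathbf w)\|_{L^2}\lesssim1/m$, so $\mathcal G(\mathbf w)$ has variance $O(1/m)$. Its mean is

$$
\bar{\mathcal G}=\frac1m\sum_iH_i\big(I-(I-A(g_i))^K\big)b=\nabla F+O((1-\mu)^K)=\nabla F+O(\epsilon).
$$

Under Assumption 3, induction on $k$ using (13) gives

$$
\|V_i^k(\mathbf w)-V_i^k(\mathbf w')\|_{L^2}\lesssim\frac km(1-\mu)^{k-1}\|\mathbf w-\mathbf w'\| .
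$$

Hence $\|\mathcal G_i(\mathbf w)-\mathcal G_i(\mathbf w')\|_{L^2}\lesssim\|\mathbf w-\mathbf w'\|/m$, and $\mathcal G(\mathbf w)-\mathcal G(\mathbf w')$ has variance $O(\|\mathbf w-\mathbf w'\|^2/m)$.

**The number of sweeps.** First ignore the budget. Without Assumption 3, we have $\mathrm E\|\mathbf d_s-\nabla F(\mathbf w_s)\|^2\lesssim\epsilon^2$, so Lemma 2 applies with $\beta=1$.

With Assumption 3, let $e_s=\mathbf d_s-\bar{\mathcal G}(\mathbf w_s)$. The variance bounds give

$$
\mathrm E\|e_1\|^2\lesssim\epsilon,\qquad\mathrm E\|e_{s+1}\|^2\le(1-a)\mathrm E\|e_s\|^2+O\Big(\frac{a^2+\mathrm E\delta_s^2}m\Big).
$$

Over $S$ steps this yields

$$
\sum_{s\le S}\mathrm E\|e_s\|^2\lesssim\frac\epsilon a+\frac{aS}m+\frac1{am}\sum_{s\le S}\mathrm E\delta_s^2 .
$$

Our parameters satisfy $\epsilon/a\le1/\beta$, $a/m\le\epsilon^2$ and $am\ge\beta^2$. So (6) holds and Lemma 2 applies again. In both cases the number of sweeps is $O(\epsilon^{-2}+\epsilon^{-\nu}/m)$.

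**The number of rounds.** Let $k\ge4K$. By Lemma 1 and Hoeffding's inequality, a sweep lasts more than $k\lceil2\tau\rceil$ rounds with probability at most $me^{-k/8}$. There are $O(\epsilon^{-4})$ sweeps. For some $k=O(\log(m/\epsilon))$, all of them therefore finish within this time with probability at least $1-\epsilon^2$. Running out of budget adds at most $C_F^2\epsilon^2$ to the expected squared gradient. ∎

## Appendix F. PROOF OF THEOREM 5

We use the following facts (Carmon et al., 2020; Arjevani et al., 2023, Lemmas 2 and 4). For every $d$ there is a function $\Gamma=\sum_{k=1}^d\gamma_k$ on $\mathbb R^d$ with these properties.

- The link $\gamma_1$ depends only on $x_1$. For $k\ge2$, the link $\gamma_k$ depends only on $(x_{k-1},x_k)$ and vanishes when $|x_{k-1}|\le1/2$.
- The links and their first two derivatives are bounded by a universal constant, and $\|\nabla\Gamma(x)\|>1$ whenever $x_d=0$.
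- For $p\in(0,1]$, there is an unbiased estimate of $\nabla\Gamma$, driven by $\xi\sim\mathrm{Bernoulli}(p)$, with variance $O(1/p)$ and mean-square Lipschitz constant $O(p^{-1/2})$. At a point supported on the first $j$ coordinates, the estimate is supported on the first $j+\xi$ coordinates.

Let the selector repeat the sequence $1,2,\dots,m,m,\dots,m$ of length $\tau$. It satisfies Assumption 2 with $\tau_i=\tau$. For $s\in\{\epsilon,1\}$, take $d=\lfloor c_0/(\epsilon s)\rfloor$ and

$$
g_i=(\tfrac12-h_i,\ 1)^\top,\qquad\frac1m\sum_ih_i(\mathbf w)=2\epsilon s\,\Gamma(\mathbf w/s).
$$

Each $h_i$ below is a sum of some of the terms $2\epsilon s\,\gamma_k(\mathbf w/s)$, multiplied by a factor of at most $3$. For a small universal $c_0$, we then have $|h_i|\le1/2$ and $\|\nabla h_i\|^2\lesssim\epsilon^2d\lesssim1$, and $\nabla h_i$ is $O(1)$-Lipschitz. Moreover, $\|\nabla F(\mathbf w)\|>2\epsilon$ whenever $w_d=0$.

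**The first term.** Take $s=\epsilon$ and exact estimates, which satisfy Assumption 3. Share the odd links equally among the indices $i\le\lfloor m/2\rfloor$, and the even links among the others. A run of selections from one group reveals at most one new coordinate, so each period reveals at most two. Reaching coordinate $d$ takes $\Omega(\tau d)=\Omega(\tau/\epsilon^2)$ rounds.

**The second term.** Let $h_m=0$ and share all links equally among the indices $i<m$. For these indices, use the random estimate with $p=\epsilon^2$. The Jacobian estimates have second moment $O(\epsilon^2(d+1/p))=O(1)$ and mean-square Lipschitz constant $O(1/s)$. So Assumption 1 holds for both values of $s$, and Assumption 3 holds for $s=1$.

In $T$ rounds, the expected number of revealed coordinates is at most $pm(T/\tau+1)$. If this is at most $d/2$, the output has $w_d=0$ with probability at least $1/2$, and then $\mathrm E\|\nabla F(\mathbf w)\|^2>2\epsilon^2$. Therefore

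$$
T+\tau>\frac{\tau d}{2pm}=\Omega\Big(\frac{\tau}{m\epsilon^3s}\Big).
$$

Take $s=\epsilon$ for $\nu=4$ and $s=1$ for $\nu=3$. The first lower bound absorbs the additive $\tau$. ∎
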